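# On the share of the first best welfare gain attainable by common tolls in networks with multiple user classes and elastic demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** When demand is elastic and user classes differ in their value of time (VOT), money tolls common to all classes cannot in general produce the time unit system optimum. Clark et al. (2009), who proved this, recovered over 90% of the first best welfare gain in two examples and asked for bounds. We study the worst case share of this gain, measured from the untolled equilibrium, over networks with convex travel times, convex demand and a ratio of highest to lowest VOT of at most ρ. For common link tolls the worst case share is zero for every ρ > 1, even with six links, affine travel times and two classes with identical linear demand. For common path tolls it is positive if and only if ρ < 3, and it equals 1 − (4/3)(ρ − 1) + o(ρ − 1) as ρ tends to 1. Without convex demand it is zero for every ρ > 1, even on one link.

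## 1. Introduction

A road pricing scheme is usually judged by the share it achieves of the first best welfare gain. Since a traveller's VOT cannot be observed, a practical scheme must charge all user classes alike. It is therefore important to know how much of the gain this restriction can cost.

With fixed demand it costs nothing, because common link tolls can support the time system optimum (TSO) (Cole et al., 2003; Yang and Huang, 2004; Fleischer et al., 2004; Karakostas and Kolliopoulos, 2004). Elastic demand was taken up by Karakostas and Kolliopoulos (2009) and by Clark et al. (2009). The latter proved that, degenerate cases apart, no such tolls exist. Their result does not measure the shortfall. In their two examples, both with a VOT ratio of 2, the best common tolls achieved 91.00% and 94.53% of the first best gain, and they left general bounds as an open problem.

Several related losses have been studied. Diamond (1973) and Verhoef et al. (1995) derive the best undifferentiated charge, and Verhoef and Small (2004) evaluate constrained pricing with heterogeneous users on a small network. Yang et al. (2010) bound the inefficiency of a given scheme by its departure from marginal cost pricing. For fixed demand, Guo and Yang (2009) bound the gap between the time and money optima, while Brown and Marden (2019) and Ferguson et al. (2021) analyse tolls set without full knowledge of the network or its users. We know of no earlier bound, valid over all networks with elastic demand, on the share of the gain achieved by the best common tolls.

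In this paper we strengthen the non-existence result of Clark et al. and determine when it can be overcome approximately. Common link tolls may fail to achieve any prescribed positive share of the gain, however close the VOTs are. We then allow tolls on paths, as in Dafermos (1973), still common to all classes. With convex travel times and demand, these secure a share bounded away from zero on every network exactly when the bound on the VOT ratio is below 3. We also find their worst case loss to first order when the VOTs are close.

Section 2 describes the model and decomposes the first best gain. Section 3 proves the main proposition and gives the worst case networks. Section 4 concludes, and the appendix contains an approximation argument.

## 2. The Multiple User Class Pricing Problem

Consider a finite network with links $a$ and origin-destination (OD) pairs $w$, and let $P_w$ be the set of simple paths for $w$. Each OD pair has one or more user classes $k$, with VOT $\beta_k>0$. Throughout, $\rho>1$ is an upper bound on $\max_k\beta_k/\min_k\beta_k$.

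The flow of class $k$ on path $p$ is $f_p^k\ge0$. Write $f_p=\sum_kf_p^k$, $q_w^k=\sum_{p\in P_w}f_p^k$ and $v_a=\sum_{p\ni a}f_p$. A link quantity with a path subscript is summed along the path, so that $t_p=\sum_{a\in p}t_a$. In a sum over paths, $w$ is the OD pair of $p$. We write $x^+=\max\{x,0\}$.

The travel times $t_a(v_a)$ are positive, continuously differentiable, strictly increasing and convex. The inverse demand functions $g_w^k$, in time units, are continuous and strictly decreasing, with a non-positive limit at infinity. The value $g_w^k(0)$ may be infinite. The corresponding demand function $D_w^k(\mu)$ is zero for $\mu\ge g_w^k(0)$, and $D_w=\sum_kD_w^k$.

Except in section 3.2.4, **demand is convex**: each $g_w^k$, and hence each $D_w^k$, is convex. This covers linear demand, exponential demand and the constant elasticity demand used by Clark et al.

A *common path toll* charges every user of $p$ the same sum of money $\tau_p$. A *common link toll* is the special case $\tau_p=\sum_{a\in p}\tau_a$. A flow is a user equilibrium (UE) if, for all $k$ and $p$,

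$$t_p+\tau_p/\beta_k\ \ge\ g_w^k(q_w^k),\qquad\text{with equality if }f_p^k>0. \tag{1}$$

Equivalently, each class uses only its cheapest paths, of cost $\mu_w^k$, and $q_w^k=D_w^k(\mu_w^k)$. By the usual convex programme, the tolls determine the aggregate link flows and the class demands uniquely.

### 2.1. The Share of the Welfare Gain

A superscript $0$ denotes the untolled UE, and $\mu_w^0$ is its least path time. The welfare gain of a flow, in time units, is

$$G(f)=\sum_{w,k}\int_{q_w^{k0}}^{q_w^k}g_w^k-\sum_a\big(v_at_a-v_a^0t_a^0\big).$$

Put $L_w^k(q)=\int_{q_w^{k0}}^{q}(\mu_w^0-g_w^k)$, which is convex and non-negative. Since $\sum_av_a^0t_a^0=\sum_{w,k}\mu_w^0q_w^{k0}$,

$$G(f)=\sum_pf_p(\mu_w^0-t_p)-\sum_{w,k}L_w^k
=\sum_av_a(t_a^0-t_a)-\sum_pf_p(t_p^0-\mu_w^0)-\sum_{w,k}L_w^k. \tag{2}$$

The TSO, denoted by an asterisk, maximises $G$. We assume $G^*>0$. The *share* attainable by a type of toll is the supremum of $G(f)/G^*$ over the equilibria which such tolls, of either sign, can produce. Let $\omega_{\rm link}(\rho)$ and $\omega_{\rm path}(\rho)$ be the infima of these shares over all networks satisfying the assumptions above.

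### 2.2. A Decomposition of the First Best Gain

Let $e_a=v_a^*t_a'(v_a^*)$ and $\mu_w^*=\min_{p\in P_w}(t_p^*+e_p)$, and put $r_p=t_p^*+e_p-\mu_w^*\ge0$. The optimality conditions give $q_w^{k*}=D_w^k(\mu_w^*)$, and $r_p=0$ whenever $f_p^*>0$. Define

$$Y_a=t_a^0-t_a^*,\quad \Delta_a=v_a^0-v_a^*,\quad x_w^*=\mu_w^*-\mu_w^0,\quad z_w^*=D_w(\mu_w^0)-D_w(\mu_w^*).$$

Because $\mu_w^0\le t_p^0$,

$$e_p\le x_w^*+Y_p+r_p. \tag{3}$$

Define also

$$H_w(\mu)=\sum_kL_w^k\big(D_w^k(\mu)\big)=\int_{\mu_w^0}^{\mu}\big(D_w(u)-D_w(\mu)\big)\,du.$$

With $x=\mu-\mu_w^0$ and $z=D_w(\mu_w^0)-D_w(\mu)$, monotonicity and convexity of $D_w$ give

$$0\le H_w(\mu)\le zx,\qquad\text{and}\qquad H_w(\mu)\le zx/2\ \text{ if }x\ge0. \tag{4}$$

**Lemma 1.** *Let $B_a=v_a^0Y_a-e_a\Delta_a$. Then*

$$G^*=\sum_aB_a+\sum_pf_p^0r_p+\sum_w\big(z_w^*x_w^*-H_w(\mu_w^*)\big), \tag{5}$$

$$B_a\ge v_a^*\,(2\lambda Y_a-\lambda^2e_a)^+\qquad\text{for }0\le\lambda\le\tfrac12. \tag{6}$$

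*In particular, $\sum_aB_a\le G^*$ and $\sum_{w:\,x_w^*>0}z_w^*x_w^*\le2G^*$.*

*Proof.* By (2), $G^*=\sum_a(v_a^0t_a^0-v_a^*t_a^*)-\sum_w(\mu_w^0z_w^*+H_w(\mu_w^*))$. Equation (5) follows on substituting

$$v_a^0t_a^0-v_a^*t_a^*=B_a+(t_a^*+e_a)\Delta_a,\qquad \sum_a(t_a^*+e_a)\Delta_a=\sum_w\mu_w^*z_w^*+\sum_pf_p^0r_p.$$

The first of these identities shows that $B_a\ge0$, since $vt_a(v)$ is convex. This proves (6) when $Y_a\le0$.

If $Y_a>0$, then $\Delta_a>0$, and convexity of $t_a$ gives $e_a\Delta_a\le v_a^*Y_a$. Now $B_a=v_a^*Y_a+\Delta_a(Y_a-e_a)$. This is at least $v_a^*Y_a$ when $Y_a\ge e_a$, and at least $v_a^*Y_a^2/e_a$ otherwise. Either bound implies (6). The last assertions follow from (4) and (5). □

Completing the square in this way is familiar from price of anarchy bounds (Correa et al., 2008).

## 3. Bounds on the Gain from Common Money Tolls

### 3.1. Common Money Tolls in a General Network

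We choose aggregate path flows, use tolls to keep traffic within them, and bound the loss from the wrong users taking the available places. Treating tolls as prices on flow limits comes from the fixed demand papers cited above. The loss is a misallocation loss of the kind studied for price controls by Bulow and Klemperer (2012).

A *quota* consists of numbers $h_p\ge0$ and prices $\bar\mu_w>0$ with $\sum_{p\in P_w}h_p=D_w(\bar\mu_w)$. A UE *enforces* the quota if its tolls are non-negative, $f_p\le h_p$ for all $p$, and $\tau_p=0$ whenever $f_p<h_p$.

**Lemma 2.** *Every quota is enforced by a UE with common path tolls.*

*Proof.* Restrict flows to the compact convex set on which $q_w^k\le D_w^k(\min_at_a(0))$, and let $T$ bound all path times on this set. Choose $\bar\tau$ so that $C=\bar\tau/(\rho\max_k\beta_k)$ exceeds $T$ and every $\bar\mu_w$.

Map $(f,\tau)$ to the set of pairs $(f',\tau')$ in which $f'$ sends each demand $D_w^k(\mu_w^k)$ along currently cheapest paths, and $\tau'_p$ maximises $\tau'_p(f_p-h_p)$ over $[0,\bar\tau]$. Kakutani's theorem gives a fixed point. It is a UE in which $\tau_p=0$ whenever $f_p<h_p$.

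Suppose that $f_p>h_p$ for some $p\in P_w$. Then a used path has toll $\bar\tau$. The costs of two classes differ by a factor of at most $\rho$, so $\mu_w^k\ge C$ for all $k$. Total demand on $w$ is then at most $D_w(\bar\mu_w)$, so some other path is below its quota. That path is untolled and costs at most $T<C$, a contradiction. □

For a UE enforcing a quota, with path times $t_p$, write

$$x_w=\bar\mu_w-\mu_w^0,\quad z_w=D_w(\mu_w^0)-D_w(\bar\mu_w),\quad y_p=\mu_w^0-t_p,\quad \theta_p=x_w+y_p,$$

$$S=\sum_ph_py_p-\sum_wH_w(\bar\mu_w).$$

Thus $S$ would be the gain, at the actual travel times, if the quota were filled by the trips of highest value. The next lemma bounds the shortfall from $S$.

**Lemma 3.** *For any UE enforcing a quota there are numbers $0\le\eta_p\le h_p$ and $0\le b_w\le R_w/2$ with the following properties, where $m_w=\sum_{p\in P_w}\eta_p$.*

*(i) If $\eta_p>0$, then $R_w\le(\rho-1)\theta_p$.*

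*(ii) $m_w\le D_w(\bar\mu_w)-D_w(\bar\mu_w+R_w)$.*

*(iii) If $x_w+b_w>0$, then $m_w(x_w+b_w)\le(x_w+R_w)\big[D_w(\mu_w^0)-D_w(\bar\mu_w+R_w)\big]$.*

*(iv) $G(f)\ge S-\sum_p\eta_p\ell_p$, where $\ell_p=b_w+\big((\rho-1)\theta_p-R_w\big)/\rho$.*

*Proof.* Fix $w$ and drop it from the notation. Let $\bar q^k=D^k(\bar\mu)$ and $u=\sum_p(h_p-f_p)=\sum_k(\bar q^k-q^k)\ge0$. By (2), this OD pair contributes

$$-\sum_p(h_p-f_p)\theta_p+\sum_k\int_{\bar q^k}^{q^k}(g^k-\bar\mu) \tag{7}$$

to $G(f)-S$. Spread the excess demand of each class over its paths by setting

$$\eta_p=\sum_{k:\,q^k>\bar q^k}\frac{q^k-\bar q^k}{q^k}\,f_p^k.$$

When $q^k<\bar q^k$, call the points of $(q^k,\bar q^k)$ *displaced trips*, with values given by $g^k$. Their total mass is $m+u$. If this is zero, take $b=R=0$, and there is nothing to prove.

Otherwise let $R=\max_k\mu^k-\bar\mu>0$, and let $\bar\mu+b$ be the mean value of the displaced trips. On each interval $(q^k,\bar q^k)$ the convex function $g^k$ falls from at most $\bar\mu+R$ to $\bar\mu$. Hence $0\le b\le R/2$.

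Since $q^k\ge D^k(\bar\mu+R)$ for all $k$, property (ii) holds. For (iii), the displaced trips with value above $\mu^0$ have mass at most $D(\mu^0)-D(\bar\mu+R)$, and each value exceeds $\mu^0$ by at most $x+R$. The product of these two bounds is therefore at least $(m+u)(x+b)$.

Now let a class with $q^k>\bar q^k$ use path $p$, so that $\mu^k<\bar\mu$. This path costs any class at most $t_p+\rho(\mu^k-t_p)$, which must therefore be at least $\bar\mu+R$. Rearranging,

$$0<\bar\mu-\mu^k\le\big((\rho-1)\theta_p-R\big)/\rho.$$

This proves (i). It also shows that such classes contribute at least $-\sum_p\eta_p(\ell_p-b)$ to (7). The displaced trips contribute $-(m+u)b$. A path below its quota is untolled, so it has $t_p\ge\bar\mu+R$, and the first term of (7) is at least $uR\ge ub$. Adding these bounds gives (iv). □

Define

$$c=\max\Big\{1-\frac1\rho,\ \frac{\rho-1}2\Big\},\qquad E=\sum_p\eta_p\theta_p,\qquad \Pi=\sum_wm_wR_w,\qquad V=\sum_{w:\,x_w>0}z_wx_w.$$

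Note that $c<1$ exactly when $\rho<3$. By (i), $\Pi\le(\rho-1)E$, and whenever $\eta_p>0$,

$$\ell_p\le\Big(1-\frac1\rho\Big)\theta_p+\Big(\frac12-\frac1\rho\Big)R_w\le c\,\theta_p,\qquad \ell_p\le\Big(1-\frac1\rho\Big)(\theta_p+b_w). \tag{8}$$

If $x_w>0$, comparing the slopes of adjacent chords of $D_w$ in (ii) gives

$$m_wx_w\le z_wR_w. \tag{9}$$

Hence $(m_wx_w)^2\le(z_wx_w)(m_wR_w)$, and by the Cauchy–Schwarz inequality,

$$\sum_wm_wx_w^+\le\sqrt{V\Pi}. \tag{10}$$

We use two kinds of quota. The first moves part of the way towards the TSO. For $0<s\le1$, let

$$h_p=(1-s)f_p^0+sf_p^*. \tag{11}$$

Then $z_w=sz_w^*$. By continuity and convexity of $D_w$, we can choose $x_w$ between $0$ and $x_w^*$, with $x_w\le sx_w^*$ when $x_w^*>0$.

At an enforcing UE, put $\xi_p=(1-s)t_p^0+st_p^*-t_p$. This is non-negative because travel times are increasing and convex. Moreover,

$$y_p=(\mu_w^0-t_p^0)+sY_p+\xi_p\le sY_p+\xi_p. \tag{12}$$

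Thus $E\le F+\Xi$, where

$$F=s\sum_p\eta_p\big(Y_p^++(x_w^*)^+\big),\qquad \Xi=\sum_p\eta_p\xi_p.$$

**Lemma 4.** *At any UE enforcing the quota (11), with $\kappa=s/(4-2s)$,*

$$S\ge sG^*\qquad\text{and}\qquad S\ge\tfrac34F+\Xi-\kappa\Pi.$$

*Proof.* The quota has link flows $\bar v_a=v_a^*+(1-s)\Delta_a$, and $t_p^0=\mu_w^0$ whenever $f_p^0>0$. So (2) and (12) give

$$S=sG^*+s(1-s)\sum_aY_a\Delta_a+\sum_w\big(sH_w(\mu_w^*)-H_w(\bar\mu_w)\big)+\sum_ph_p\xi_p.$$

Here $Y_a\Delta_a\ge0$. The demands $D_w^k(\bar\mu_w)$ minimise $\sum_kL_w^k$ among demands with the same total, and $(1-s)q_w^{k0}+sq_w^{k*}$ has that total. Convexity of $L_w^k$ therefore gives $H_w(\bar\mu_w)\le sH_w(\mu_w^*)$, which proves the first inequality.

Substituting (5) gives

$$S=s\sum_a\big(B_a+(1-s)Y_a\Delta_a\big)+s\sum_pf_p^0r_p+\sum_w\big(z_wx_w^*-H_w(\bar\mu_w)\big)+\sum_ph_p\xi_p. \tag{13}$$

By (6) with $\lambda=\frac12$, we have $B_a+(1-s)Y_a\Delta_a\ge\bar v_a(Y_a-e_a/4)^+$. Also $f_p^0r_p\ge h_pr_p$. Using (3) and $\eta_p\le h_p$, the first two terms of (13) are at least

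$$s\sum_ph_p\big[(Y_p-e_p/4)^++r_p\big]\ \ge\ s\sum_p\eta_p\big[\tfrac34Y_p^+-\tfrac14(x_w^*)^+\big].$$

The last term of (13) is at least $\Xi$. It remains to show, for each OD pair, that

$$zx^*-H(\bar\mu)\ge sm(x^*)^+-\kappa mR. \tag{14}$$

The left side is non-negative by (4), so we may assume $x^*>0$ and $m>0$. Then $R>0$, and (ii) and convexity give

$$m\le D(\mu^0)-D(\mu^0+R)\le z^*\max\{1,R/x^*\}.$$

Let $\psi=\min\{sx^*,zR/m\}$, so that $x\le\psi$ by (9). If $\psi<sx^*$, then $m>z^*R/x^*$, and so $m\le z^*$. In every case, therefore, $m(sx^*-\psi)\le z^*(sx^*-\psi)$. Using $H(\bar\mu)\le z\psi/2$ and then $z\ge m\psi/R$, we obtain

$$smx^*+H(\bar\mu)-zx^*\le m\psi-z\psi\Big(\frac1s-\frac12\Big)\le m\Big(\psi-\frac{2-s}{2s}\,\frac{\psi^2}R\Big)\le\kappa mR.$$

This is (14). □

The factor $\frac34$ in Lemma 4 is not enough to reach $\rho=3$. However, when much of the loss falls on existing trips of small surplus, it pays simply to price off a few trips. This is the second kind of quota.

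Let $\Gamma$ be the supremum of $G$ over equilibria with non-negative common path tolls. Let $d_p=\sum_{a\in p}(t_a^0-t_a(0))$ be the congestion delay on $p$ at the untolled UE.

**Lemma 5.** *Let $\rho<3$ and $\varepsilon=1-c$. Let $0\le\zeta_p\le f_p^0$ and $X_w\ge0$, and put $Z=\sum_p\zeta_pd_p$. Suppose that*

$$\sum_{p\in P_w}\zeta_p\le D_w(\mu_w^0)-D_w(\mu_w^0+X_w)\ \text{ for all }w,\qquad \sum_p\zeta_pX_w\le3Z.$$

*Then $\Gamma\ge\varepsilon^3Z/288$.*

*Proof.* Let $\nu=\varepsilon^2/36$ and enforce the quota $h=f^0-\nu\zeta$. By convexity of demand we may take $0\le x_w\le\nu X_w$, so that $V\le3\nu^2Z$.

Let $n_a=\sum_{p\ni a}\zeta_p$. On a link with $v_a^0>0$, the quota has flow at least $v_a^0/2$, and convexity gives

$$t_a^0-t_a(v_a)\ge\frac{\nu n_a}{v_a^0}\big(t_a^0-t_a(0)\big).$$

If $h_p>0$, then $y_p=t_p^0-t_p\ge0$. It follows that $S_0=\sum_ph_py_p\ge\nu Z/2$, and hence $V\le6\nu S_0$.

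By (10) and $\Pi\le2E$,

$$E\le S_0+\sqrt{2VE}\le S_0+\varepsilon E/2+V/\varepsilon.$$

As $c\le(1-\varepsilon/2)^2$, this gives $cE\le(1-\varepsilon/2)S_0+V/\varepsilon$. Lemma 3, (4) and (8) now give

$$\Gamma\ge S_0-\frac V2-cE\ge\frac\varepsilon2S_0-\frac{3V}{2\varepsilon}\ge\frac\varepsilon4S_0\ge\frac{\varepsilon^3Z}{288}.\qquad\square$$

We can now state the main result.

**Proposition 1.** *Consider networks satisfying the assumptions of section 2, with convex travel times, convex demand and VOT ratio at most $\rho$, where $\rho>1$.*

*(a) $\omega_{\rm link}(\rho)=0$. This holds already for networks with six links, affine travel times and two classes with identical linear demand functions.*

*(b) $\omega_{\rm path}(\rho)>0$ if and only if $\rho<3$. For $\rho<3$ and $\varepsilon=\min\{\frac19,\frac{3-\rho}2\}$,*

$$\frac{\varepsilon^6}{3\times10^6}\ \le\ \omega_{\rm path}(\rho)\ \le\ \min\Big\{\frac1\rho,\ \frac{3-\rho}2\Big\}.$$

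*(c) For $\rho\le\frac{10}7$ we have $\omega_{\rm path}(\rho)\ge\dfrac{4-\rho}{3\rho}$. As $\rho\to1$,*

$$\omega_{\rm path}(\rho)=1-\tfrac43(\rho-1)+o(\rho-1).$$

*The lower bounds need only non-negative tolls. The upper bounds hold even if subsidies are allowed.*

*Proof.* The upper bounds in (a), (b) and (c) are proved in sections 3.2.1, 3.2.2 and 3.2.3 respectively. Here we prove the lower bounds.

*Part (c).* Take $s=1$ in Lemma 4, so that $S\ge G^*$ and $S\ge\frac34E-\frac12\Pi$. For $\rho\le\frac{10}7$ we have $\frac1\rho-\frac12\ge\frac23(1-\frac1\rho)$. Hence (8) gives

$$\sum_p\eta_p\ell_p\le\Big(1-\frac1\rho\Big)\Big(E-\frac23\Pi\Big)\le\frac43\Big(1-\frac1\rho\Big)S.$$

By Lemma 3(iv), $G(f)\ge\frac{4-\rho}{3\rho}G^*$.

*Part (b).* Since $\rho$ is only an upper bound on the VOT ratio, we may increase it and assume $\frac{25}9\le\rho<3$. Then $c=1-\varepsilon\ge\frac89$. Enforce the quota (11) with $\sqrt s=\varepsilon/50$.

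We have $\kappa\le s/2$ and $\Pi\le2(F+\Xi)$. Lemma 4 therefore gives

$$F+\Xi\le2S,\qquad \Pi\le4S,\qquad \tfrac34F+\Xi\le(1+2s)S. \tag{15}$$

By Lemma 1, $V\le2s^2G^*\le2sS$. So (10) gives

$$\sum_wm_wx_w^+\le3\sqrt s\,S. \tag{16}$$

Split $\eta_p$ into $\eta_p'=\min\{\eta_p,f_p^0\}$ and $\eta_p''=\eta_p-\eta_p'\le sf_p^*$. We bound the loss on each part.

First let $\lambda=\sqrt s$. If $f_p^*>0$, then $r_p=0$, and (3) implies

$$Y_p^+\le\lambda(x_w^*)^++\lambda^{-1}(2\lambda Y_p-\lambda^2e_p)^+.$$

By Lemma 1, $\sum_pf_p^*(2\lambda Y_p-\lambda^2e_p)^+\le G^*$. Hence

$$s\sum_p\eta_p''Y_p^+\le\lambda F+s^2G^*/\lambda\le3\sqrt s\,S.$$

Together with $\ell_p\le c\theta_p$, (12) and (16), this gives

$$\sum_p\eta_p''\ell_p\le6\sqrt s\,S+c\sum_p\eta_p''\xi_p. \tag{17}$$

Next let $\sigma_w=(x_w+b_w)^+$ and $J=\sum_p\eta_p'\sigma_w$. The last bound in (8), with (12), gives

$$\sum_p\eta_p'\ell_p\le\tfrac23\sum_p\eta_p'(y_p+\sigma_w)\le\tfrac23F+\tfrac23\sum_p\eta_p'\xi_p+\tfrac23J. \tag{18}$$

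To bound $J$, put $X_w=x_w+R_w$ and $\zeta_p=\eta_p'\sigma_w/X_w$ when $\sigma_w>0$, and set both to zero otherwise. Then $\zeta_p\le\eta_p'\le f_p^0$ and $J=\sum_p\zeta_pX_w$. Lemma 3(iii) gives the first condition of Lemma 5.

If $\zeta_p>0$, then $y_p\le d_p$, and Lemma 3(i) gives $X_w\le x_w+2\theta_p\le3x_w^++2d_p$. By (16),

$$J\le9\sqrt s\,S+2Z.$$

If $J>3Z$, this yields $J\le27\sqrt s\,S$. If $J\le3Z$, Lemma 5 yields $J\le864\,\Gamma/\varepsilon^3$. In both cases

$$\tfrac23J\le18\sqrt s\,S+576\,\Gamma/\varepsilon^3.$$

Now add (17) and (18), and use $\frac23\le\frac34c$, (15) and $2s\le\sqrt s$:

$$\sum_p\eta_p\ell_p\le c\big(\tfrac34F+\Xi\big)+24\sqrt s\,S+\frac{576\,\Gamma}{\varepsilon^3}\le(c+25\sqrt s)S+\frac{576\,\Gamma}{\varepsilon^3}.$$

By Lemma 3(iv), $\Gamma\ge\varepsilon S/2-576\,\Gamma/\varepsilon^3$. Since $S\ge sG^*$, we obtain $577\,\Gamma/\varepsilon^3\ge\varepsilon^3G^*/5000$, which proves the bound. □

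If each path has a link used by no other path, any path toll can be collected as a link toll. On such networks the guarantees in (b) and (c) hold for link tolls.

### 3.2. Some worst case examples

Each example has two classes, L and H, with VOT $1$ and $\rho$. To keep the arithmetic short we allow piecewise linear functions, zero or constant travel times, and constant inverse demands. Lemma 6 in the appendix transfers the resulting bounds to networks which satisfy the strict assumptions of section 2.

#### 3.2.1. *6 Link Example: link tolls.*

Fix $0<\delta\le\frac14$ and let $N$ be large. Links 1 and 2 lead from $O$ to nodes $M_1$ and $M_2$, with

$$t_1=(1+\delta)v_1,\qquad t_2=v_2+3\delta.$$

Four connectors lead from $M_1$ and $M_2$ to destinations $Z_1$ and $Z_2$. The connector from $M_2$ to $Z_2$ takes time $2\delta^2$, and the others take no time. Both classes have the inverse demands

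- $3+3\delta+N(2-q)$ on $(O,Z_1)$;
- $3+3\delta+N(1-q)$ on $(O,Z_2)$;
- $t+N-q/N$ between the ends of each connector, where $t$ is its travel time.

At the untolled UE, $v_1=v_2=3$, and all traffic from $O$ to $Z_2$ uses link 1. Suppose that demands are unchanged, that $v_1=3-z$, and that a flow $u$ goes to $Z_2$ by link 2. Then (2) gives

$$G=3\delta z-(2+\delta)z^2-2\delta^2u. \tag{19}$$

The maximum of the first two terms is $9\delta^2/(8+4\delta)$, which lies in $[\delta^2,\frac98\delta^2]$. Hence $G^*\ge\delta^2$.

For each $N$, take any UE with common link tolls and $G\ge0$. The sum over links in (2) is less than 6, so every $L_w^k$ is at most 6. For the OD pairs leaving $O$, $L_w^k=N(q-q^0)^2/2$, so their demands tend to the untolled values as $N\to\infty$. A connector toll $\tau$ gives its local class L a term $N\min\{\tau,N\}^2/2$, so all connector tolls tend to zero.

Pass to a subsequence along which the flows from $O$ converge. Then $\limsup G$ is at most (19) at the limiting values of $z$ and $u$, which forces $u<1$. For large $N$, some class L traffic to $Z_2$ therefore uses link 1. Since $t_2-t_1\to(2+\delta)z$,

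$$\tau_1-\tau_2\le(2+\delta)z+2\delta^2+o(1).$$

Suppose that $(\rho-1)(2+\delta)z>2\delta^2$. Dividing the last inequality by $\rho$ shows that all class H traffic from $O$ strictly prefers link 1 for large $N$. This traffic has limiting mass 3, so $z\le0$, a contradiction.

Hence $z\le\delta^2/(\rho-1)$ and $\limsup G\le3\delta^3/(\rho-1)$. The attainable share is at most $3\delta/(\rho-1)+o(1)$ as $N\to\infty$. Since $\delta$ is arbitrary, Proposition 1(a) follows.

#### 3.2.2. *Corridor Example: the threshold.*

In this network, saving time on one link forces complete decongestion of all earlier links, where class H then displaces class L.

Let $1<\rho\le3$. Fix an integer $n\ge1$ and $0<\delta<\min\{\frac12,\rho-1\}$. Take

$$(\alpha,\gamma)=\big(0,(1+\delta)/\rho\big)\ \text{ if }\rho\le2,\qquad (\alpha,\gamma)=(\rho-1-\delta,\,1)\ \text{ if }\rho>2.$$

In both cases $\gamma\le1$, $\rho\gamma=1+\alpha+\delta$ and $\gamma-\alpha/2\le1-c+\delta$.

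For $j=1,\dots,n$, link $j$ leads from node $j-1$ to node $j$, and a spur $j'$ leads from node $j$ to node $j'$. Put $\mu_0=0$ and

$$Q_j=\delta^j,\qquad \mu_j=\delta^{-j},\qquad v_j^0=\sum_{i\ge j}Q_i,\qquad \epsilon_j=\delta^{3n+1-2j},\qquad N=4n^2/\epsilon_1.$$

The travel times are

$$t_j(v)=(\mu_j-\mu_{j-1})\Big(1-\frac{v_j^0-v}{\epsilon_j}\Big)^+,\qquad t_{j'}(v)=(v-N-Q_j)^+.$$

Main OD pair $j$ runs from node $0$ to node $j'$, with

$$g_j^{\rm L}(q)=\mu_j\big(1+\alpha(1-q/Q_j)\big),\qquad g_j^{\rm H}(q)=\gamma\mu_j.$$

Each spur also carries a local OD pair with one class and inverse demand $N^2(N-q)$. At the untolled UE, main pair $j$ has $Q_j$ users of class L and path time $\mu_j$, and each local demand is $N$.

Removing $\epsilon_n=\delta Q_n$ users from main pair $n$ makes every travel time zero. By (2),

$$G^*\ge n-\delta-\alpha\delta^2/2\ge n-2\delta.$$

Now take any UE with common path tolls and $G\ge0$. Each link $j$ contributes at most $v_j^0\mu_j\le2$ to the second form of (2), and all other terms are non-positive. Hence each spur time is at most $2n/N<\frac12$, and each local demand is within $2n/N$ of $N$. The total demand $q_j$ of main pair $j$ therefore satisfies

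$$q_j\le Q_j+\epsilon_1/n\le(1+\delta)Q_j.$$

Let $i$ be the largest index with $v_i^0-v_i\ge\delta\epsilon_i$, or $0$ if there is none. We bound the contribution of each main pair to the first form of (2).

- **If $j>i$,** then $t_j\ge(1-\delta)^2\mu_j$. The contribution is at most $2\delta(1+\delta)\le3\delta$.
- **If $j=i$,** the contribution is at most $q_j\mu_j\le1+\delta$.
- **If $j<i$,** then $v_j^0-v_j\ge\delta\epsilon_i-\epsilon_1\ge\epsilon_j$. Thus links $1,\dots,i-1$ take no time, and the path time is $t<\frac12$. Condition (1) for class H gives $\tau\ge\rho(\gamma\mu_j-t)$, so the cost to class L is
$$t+\tau\ge(1+\alpha+\delta)\mu_j-(\rho-1)t>(1+\alpha)\mu_j.$$
Class L does not travel, and the contribution is at most $\gamma(1+\delta)-\alpha/2\le1-c+2\delta$.

Local pairs contribute at most zero. The attainable share is therefore at most

$$\frac{n(1-c+3\delta)+1}{n-2\delta}.$$

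Letting $\delta\to0$ and $n\to\infty$ gives $\omega_{\rm path}(\rho)\le1-c=\min\{1/\rho,(3-\rho)/2\}$. Since $\omega_{\rm path}$ is non-increasing, it is zero for all $\rho\ge3$. This completes Proposition 1(b).

Each path here can be given a final link of its own with zero travel time. The threshold 3 is therefore also exact for link tolls on networks in which every path has its own link.

#### 3.2.3. *4 Link Example: the constant 4/3.*

Fix $N\ge3$ and $0<\delta<1$. Link 1 leads from $O$ to $M$, with $t_1=N(v_1-1)^+$. Link 2 leads from $M$ to $Z$, with $t_2=v_2$. A second origin $O'$ has a link of zero time to $M$ and a bypass of time $2-1/N$ to $Z$.

On $(O,Z)$, let $g^{\rm L}=2$ and $g^{\rm H}=2-b$, where $b=(1-\delta)(1-1/\rho)$. On $(O',Z)$ there is one class, with inverse demand $\frac32+N(\frac12-\frac1{2N}-q)$. At the untolled UE, $v_1=1+\frac1{2N}$, $v_2=\frac32$ and the bypass is empty.

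Write $G=\tilde G-bq^{\rm H}$, where $q^{\rm H}$ is the class H demand on $(O,Z)$. The function $\tilde G$ depends only on aggregate path flows, and not on $\rho$. Its optimality conditions hold when $v_1=v_2=1$ and all traffic from $O'$ takes the bypass. This maximiser is unique, because $\tilde G$ is strictly concave in $v_2$ and in the demand from $O'$, and the marginal cost 2 of link 2 exceeds the bypass time. The first OD pair gains $1$ and the second loses $\frac14+O(1/N)$, so $G^*=\frac34+O(1/N)$.

By uniqueness there is a $\gamma>0$, independent of $\rho$, such that $\tilde G\le G^*-\gamma$ unless $v_1>1-\delta$ and $t=t_1+t_2<1+\delta$. In that remaining case, (1) for class H shows that the cost to class L is at least

$$t+\rho(2-b-t)=2+(\rho-1)(1+\delta-t)>2.$$

Then $q^{\rm H}=v_1>1-\delta$. Every tolled UE thus satisfies

$$G^*-G\ge\min\big\{\gamma,\ (1-\delta)^2(1-1/\rho)\big\}.$$

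Letting $\rho\to1$, and then $\delta\to0$ and $N\to\infty$, gives

$$\liminf_{\rho\to1}\frac{1-\omega_{\rm path}(\rho)}{\rho-1}\ge\frac43.$$

This completes Proposition 1(c).

#### 3.2.4. *1 Link Example: non-convex demand.*

Take one link with $t=v$, and $g^k(q)=2+\min\{\sigma_k,N(1-q)\}$, where $N\ge2$, $\sigma_{\rm L}=2$ and $2/\rho<\sigma_{\rm H}<2$. Both untolled demands are 1. Let $z_k=1-q^k$ and $z=z_{\rm L}+z_{\rm H}$. Then

$$G=z(2-z)-L^{\rm L}-L^{\rm H},\qquad L^{\rm L}\ge2z_{\rm L}-2/N.$$

Removing class H users alone shows that $G^*\ge(2-\sigma_{\rm H})^2/4$.

At a tolled UE with $G>0$ we have $z>0$. Suppose that $z_{\rm H}>2/N$. Then (1) gives $\tau\ge\rho(\sigma_{\rm H}+z)$, so the cost to class L exceeds $4=g^{\rm L}(0)$. Hence $z_{\rm L}=1$ and $G\le1-2+2/N\le0$, a contradiction. So $z_{\rm H}\le2/N$, which gives $G\le6/N$.

The share tends to zero as $N\to\infty$. Convexity of demand therefore cannot simply be dropped from Proposition 1, for any $\rho>1$.

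## 4. Conclusions and Further Work

Clark et al. (2009) showed that common tolls miss the TSO under elastic demand. We have shown that common link tolls can miss almost the whole first best gain, even when two classes differ only by an arbitrarily small amount in their VOT. The high shares in their examples do not extend to general networks.

With convex travel times and demand, common path tolls do give a guarantee independent of the network, exactly when the bound on the VOT ratio is below 3. For ratios near 1 we have found the worst case loss to first order.

The exact value of $\omega_{\rm path}(\rho)$ for $1<\rho<3$ remains open. The lower bound in Proposition 1(b) locates the threshold but is far too small for practical use, and Lemma 4 does better at moderate ratios. For example, at $\rho=2$ the choice $s=\frac25$ gives $S\ge\frac58E$ and a loss of at most $E/2$, so that $0.08\le\omega_{\rm path}(2)\le0.5$. It would be useful to close this gap, and to identify further classes of networks on which link tolls have a positive guarantee.

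## Appendix: Approximation of the Examples

Call a network *relaxed* if its travel times are continuous, non-negative, non-decreasing and convex, its inverse demands are finite, continuous and non-increasing, and

$$W(f)=\sum_{w,k}\int_0^{q_w^k}g_w^k-\sum_av_at_a(v_a)\ \to\ -\infty\qquad\text{as }\|f\|\to\infty.$$

All the networks in section 3.2 are relaxed. Their untolled equilibria minimise a convex Beckmann function, and so share the same link times. They consequently share the welfare

$$W^0=\sum_{w,k}\max_{q\ge0}\Big(\int_0^qg_w^k-\mu_w^0q\Big)\ge0,$$

and $G=W-W^0$ is well defined.

**Lemma 6.** *Let a relaxed network have $G^*>0$ and attainable share $\omega$, for link tolls or for path tolls. For every $\delta>0$ there is a network on the same graph, with the same VOTs, which satisfies the assumptions of section 2 other than possibly convexity of demand, and has share at most $\omega+\delta$. Affine travel times, linear or convex demand, and equality of demand functions between classes can all be preserved.*

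*Proof.* Define the $i$th network as follows. Replace each $g(q)$ by $g(q)-q/i$. If $t_a$ is not affine, extend it by a constant to negative arguments and average it against a smooth, symmetric probability density of width $1/i$. By convexity this does not decrease it. Then add $(1+v)/i$ to every travel time.

These networks have the stated properties. Their welfare functions satisfy $W_i\le W$, and $W_i\to W$ uniformly on bounded sets. Their untolled equilibria, their optima and all their flows with non-negative gain lie in the bounded set $\{W\ge0\}$. Limits of untolled equilibria are untolled equilibria, by (1). Hence $W_i^0\to W^0$ and $G_i^*\to G^*$.

Take tolled equilibria $f_i$ with non-negative gain. Any subsequence has a further subsequence along which $f_i$ converges to some $f$ and the set $\Sigma$ of pairs $(k,p)$ carrying flow is constant. Consider the vectors of numbers $(t_p,g_w^k)$ for which some toll of the given type satisfies

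$$t_p+\tau_p/\beta_k\ge g_w^k\quad\text{for all }k,p,\qquad\text{with equality on }\Sigma.$$

These vectors form a projection of a polyhedron, which is closed. The values at $f$ therefore belong to it. Since $f$ carries no flow outside $\Sigma$, it is a tolled UE of the relaxed network, and $G(f)\le\omega G^*$. Thus the upper limit of the shares of the approximating networks is at most $\omega$. □
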